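# THE CRITICAL DIMENSION FOR ROBUST ESTIMATION OF ELLIPTIC GAUSSIAN FIELDS - NONLINEAR SENSORS AND HILBERT NORMS ON THE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian field, generated by an elliptic equation of order $2k>d/2$ in a bounded domain of $\mathbf R^d$, is observed in white noise through a smooth sensor $h$ with bounded derivatives. We determine when some Hilbert space carrying the noise makes the posterior law continuous, and the set of MAP estimators upper semicontinuous, in the observation. For $d\le3$ such a space always exists. For $d=4$ it exists if and only if $h''$ satisfies a one dimensional Fourier condition, which holds for $\tanh t$ and fails for $2t+\sin t$. For $d\ge5$ it exists only for affine $h$. In the remaining cases, in every such Hilbert space, perturbations of the data which tend to zero almost surely send both the estimator and the posterior to infinity. A Banach norm adapted to the model restores continuity in every dimension.

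AMS Subject Classification: Primary 60G60, 60G35. Secondary 62F15, 47H30.

KEYWORDS: MAP Estimation, Random Fields, Robust Filtering, Well-Posedness.

## 1. INTRODUCTION

This paper asks how far the estimation theory of Dembo and Zeitouni [8] can be made pathwise. Their model consists of a field $u$ and an observation $\xi=\dot y$, given by

$$Pu=\mathbf n \ \text{ in } D\subset\mathbf R^d,\qquad \xi=h(u)+\tilde{\mathbf n}. \tag{1.1}$$

Here $P$ is elliptic of order $2k>d/2$, with Dirichlet conditions, and $\mathbf n,\tilde{\mathbf n}$ are independent white noises. Their prototype is the case $d=2$ of

$$\text{(P)}\qquad P=\Delta-\alpha^2,\quad \alpha>0,\qquad D=(0,1)^d .$$

Following [8], we call MAP estimator any maximizer of

$$J_\xi(\phi)=\int_D h(\phi)\,\xi-\frac12\int_D h(\phi)^2-\frac12\int_D(P\phi)^2 . \tag{1.2}$$

Both this estimator and the posterior law are initially defined only for almost every $\xi$. One would like versions which are defined for all data and are continuous in them.

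For diffusions observed in independent noise, such versions of the posterior go back to Clark [4]; see also [5]. They may fail to exist when the noises are correlated [6]. In Bayesian inversion the same property is called well-posedness. The sufficient conditions of Stuart [12] and Latz [10] require a likelihood which is continuous in the data for almost every fixed $u$. By [10], the posterior is always continuous for finite dimensional data with nondegenerate Gaussian noise. For (1.1), the proof of [8, Theorem 4.2] asserts that (1.2) is coercive and has a maximizer for every continuous $y$, in any dimension.

We show that the dimension decides the matter. Let $h$ be smooth with bounded derivatives. Call the problem *robust* in a space of data if the posterior is locally Lipschitz there, and the set of MAP estimators is nonempty and upper semicontinuous. Call it *unstable* if a deterministic sequence of perturbations tending to zero almost surely sends both to infinity. Among Hilbert spaces which carry white noise, the following holds for every $k>d/4$.

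* If $d\le3$, one space makes the problem robust for all $h$ (Theorem 3.2).
* If $d=4$, the problem is robust in some space when $h$ satisfies condition (C) of Definition 3.1. Otherwise it is unstable in every space (Theorems 3.3 and 4.1).
* If $d\ge5$, the problem is unstable in every space unless $h$ is affine (Theorem 4.1). For affine $h$ it is robust in a Sobolev space (Theorem 3.1).

Thus neither a smoother field nor an invertible sensor prevents instability. For $d\le3$ one may take the Sobolev space $W^{-r,2}$, $d/2<r<2$, provided $(d,k)\ne(3,1)$ or the model is (P). This includes fields too rough to be paired with general data: in the planar prototype, $u\in W^{a,2}$ only for $a<1$.

For $d\ge4$ and non-affine $h$ we also prove instability in the uniform norm of $y$, and show that (1.2) is unbounded above for a generic continuous $y$ (Theorem 4.2). The assertion of [8] quoted above is therefore false for $d\ge4$. Its proof bounds a Sobolev norm of $h(\phi)$ linearly in terms of $\phi$, whereas such norms grow faster. Almost sure existence does hold for our sensors: in every dimension the problem is robust in a Banach space adapted to the model (Theorem 3.1).

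The thresholds have a simple explanation. Moving the estimate to a ramp of slope $R$ costs energy of order $R^2$. The sensor converts the ramp into a pattern of frequency $R$. Adding to the data a copy of this pattern, of $L^2$ size $R^2$ for a sinusoidal sensor and $R^{5/2}$ for a saturating one, repays the cost. There are about $R^d$ nearly orthogonal patterns, so a Hilbert norm which carries white noise must shrink one of them by a factor $o(R^{-d/2})$.

Several tools are borrowed. The growth of composition operators is a classical subject [11], and our conclusion for $d\geq5$ recalls Dahlberg's theorem [7] that only linear maps act on certain Sobolev spaces. The integration by parts behind (3.6) is of the kind used by Bourdaud [2]. Deriving tails from Cameron-Martin shifts follows Friz and Oberhauser [9]. The averaging in Lemma 4.2 is a form of the Plancherel formula for ridge functions [3].

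Our perturbations are worst case ones, and we make no claim about particular discretizations of the data. We do not settle the uniform norm for $d=2,3$.

Section 2 fixes the model and the definitions. Section 3 contains the positive results and Section 4 the counterexamples. One estimate is proved in the appendix.

## 2. Model Definition

Let $D$ be a bounded domain with smooth boundary, or the unit cube. Let $k$ be an integer with $s=2k>d/2$. We write $\|\cdot\|$, $\|\cdot\|_p$ and $\|\cdot\|_{a,2}$ for the sup, $L^p$ and $W^{a,2}$ norms, and $(f,g)=\int_Dfg$. Constants $c,C>0$ may change from line to line. Fix an orthonormal basis $(e_i)$ of $L^2(D)$, and a function $\kappa\in C_0^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$.

Place $\bar D$ in a flat torus $\mathbf T$, and give $W^{a,2}(D)$, $a\ge0$, the quotient norm from $W^{a,2}(\mathbf T)$. Each element then has an extension of equal norm, depending linearly on it. Let $W^{-a,2}$ be the completion of $L^2(D)$ in the dual norm $\|\cdot\|_{-a,2}$.

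Throughout, fix $r\in(d/2,s)$, with $r<2$ if $d\le3$ and $r=17/8$ if $d=4$. Put $\gamma=(s-r)/d$. The space $W^{r,2}$ is an algebra, and

$$\|\xi\|_{-r,2}^2=\iint G(x-x')\xi(x)\overline{\xi(x')}\,dx\,dx' ,$$

where $G$ is continuous and has Fourier coefficients proportional to $\langle z\rangle^{-2r}=(1+|z|^2)^{-r}$. Consequently

$$\|f\xi\|_{-r,2}\le C\|f\|_{r,2}\|\xi\|_{-r,2},\qquad \sum_i\|fe_i\|_{-r,2}^2=G(0)\|f\|_2^2 , \tag{2.1}$$

the second formula being valid for all bounded $f$.

Let $\mu$ be the law of $u$, and $E$ the expectation under $\mu$. We use only the following property.

**(A)** $\mu$ is a centered Gaussian measure on $C(\bar D)$. Its Cameron-Martin space $H$ contains $C_0^\infty(D)$ and is a closed subspace of $W^{s,2}(D)$, and $\|\cdot\|_H$ is equivalent to $\|\cdot\|_{s,2}$.

For the model of [8], $\|\phi\|_H=\|P\phi\|_2$ and (A) follows from elliptic regularity. For (P) with $d\le3$ it follows from the sine expansion.

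We use the theorems of Cameron-Martin, Fernique and Itô-Nisio, Dudley's entropy bound, and the following two inequalities; see [1]. If $U$ is the unit ball of $H$ and $\mu(B)\ge\frac12$, then Borell's inequality gives

$$\mu(B+tU)\ge1-e^{-t^2/2},\qquad t\ge0. \tag{2.2}$$

For $\phi\in H$ and $\delta>0$,

$$\mu(\|u-\phi\|\le\delta)\ge e^{-\|\phi\|_H^2/2}\,\mu(\|u\|\le\delta). \tag{2.3}$$

**Lemma 2.1.** There is an orthonormal basis $(\psi_i)$ of $H$ with the following property. Write $u=\sum_i a_i\psi_i$ with $a_i$ i.i.d. $N(0,1)$, and put $w_N=\sum_{i\le N}a_i\psi_i$, $v_N=u-w_N$. Then

$$E(v_N,\zeta)^2\le CN^{-2\gamma}\|\zeta\|_{-r,2}^2,\qquad E\|v_N\|^2\le CN^{-2\gamma}. \tag{2.4}$$

**Proof.** The embedding $H\to W^{r,2}(D)$ factors through $W^{s,2}(\mathbf T)\to W^{r,2}(\mathbf T)$, so its singular values are $O(i^{-\gamma})$. Take its singular vectors for $\psi_i$. They are orthogonal in $W^{r,2}$, and Bessel's inequality gives the first bound for every $\zeta$ in the dual of $W^{r,2}$. Since $W^{r,2}$ embeds in a Hölder space, we may take $\zeta=\delta_x$ and $\zeta=\delta_x-\delta_{x'}$. Dudley's bound and the equivalence of Gaussian moments then give the second. ∎

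We turn to the observation. **Throughout, $h\in C^\infty(\mathbf R)$ and every derivative of $h$ of order at least one is bounded.**

Identify a datum $\xi$ with its sequence of coordinates $\xi_i$ in the basis $(e_i)$, and let $\nu$ be the law of white noise. Put $\Pi_n\xi=\sum_{i\le n}\xi_ie_i$ and $(f,\xi)=\lim_n(f,\Pi_n\xi)$. For $\nu$-a.e. $\xi$ this limit exists for all $f\in W^{s,2}(D)$, hence for all $f=h(\phi)$ with $\phi\in H$. It also exists for $f=h(u)$, for $\mu$-a.e. $u$. Set

$$\ell_\xi(f)=(h(f),\xi)-\tfrac12\|h(f)\|_2^2,\qquad
d\mu^\xi=\frac{e^{\ell_\xi}\,d\mu}{Ee^{\ell_\xi}},\qquad
J_\xi(\phi)=\ell_\xi(\phi)-\tfrac12\|\phi\|_H^2 .$$

These objects are defined for $\nu$-a.e. $\xi$ and for every $\xi\in L^2(D)$. The law of the observation is equivalent to $\nu$, and $\mu^\xi$ is the posterior.

**Definition 2.1.** A *data space* is the completion $X$ of $L^2(D)$ in a continuous norm such that $\Pi_n\xi$ converges in $X$ for $\nu$-a.e. $\xi$. We identify $\xi$ with the limit.

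These are the abstract Wiener spaces of white noise. A continuous Hilbert norm defines a data space if and only if its *trace* $\sum_i\|e_i\|_X^2$ is finite.

**Definition 2.2.** The problem is *robust* in $X$ if the following hold.

a) The map $\xi\mapsto\mu^\xi$ extends from $L^2(D)$ to a map on $X$ which is locally Lipschitz in the Hellinger distance and equals the posterior $\nu$-a.e.

b) Each map $\xi\mapsto J_\xi(\phi)$, $\phi\in H$, extends continuously to $X$, and $J_\xi$ has a maximizer in $H$ for every $\xi\in X$. If $\xi_n\to\xi$ and $\phi_n$ maximizes $J_{\xi_n}$, then a subsequence of $(\phi_n)$ converges in $H$ to a maximizer of $J_\xi$.

**Definition 2.3.** The problem is *unstable* in $X$ if there are $\eta_n\in C_0^\infty(D)$ with $\|\eta_n\|_X\to0$ such that, for $\nu$-a.e. $\xi$ and all $M$,

$$\mu^{\xi+\eta_n}(\|u\|_2\le M)\to0,\qquad
\inf\{\|\phi\|_2:\phi\text{ maximizes }J_{\xi+\eta_n}\}\to\infty. \tag{2.5}$$

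The maximizers in (2.5) exist by Theorem 3.1 below. The measure $\nu$ charges every nonempty open subset of $X$, and shifts by $\eta_n$ preserve its null sets. Hence, in the unstable case, no version of the estimator is continuous into $L^2(D)$ at any point of $X$. Likewise no version of the posterior is weakly continuous at any point.

## 3. Robust Estimation

For $f\in C(\bar D)$ and $\xi\in L^2(D)$, let

$$S_R(f,\xi)=\sup_{\|\phi\|_H\le R}|(h(f+\phi),\xi)|.$$

We call the numbers $1,2,4,\dots$ dyadic.

**Lemma 3.1.** Let $X$ be a data space. Suppose there are $C,R_0$ such that, for all $\xi\in L^2(D)$ and all dyadic $R\ge R_0$,

$$S_R(0,\xi)\le CR^2\|\xi\|_X,\qquad \mu\big(S_R(u,\xi)\le CR^2\|\xi\|_X\big)\ge\tfrac12 . \tag{3.1}$$

Then the problem is robust in $X$. Moreover, with $C(\xi)$ locally bounded on $X$,

$$|(h(\phi),\xi)|\le C(\xi)+\tfrac14\|\phi\|_H^2,\qquad \phi\in H. \tag{3.2}$$

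**Proof.** Put $F_\xi(u)=(h(u),\xi)$. By (3.1) and (2.2), $\mu(|F_\xi|>CR^2\|\xi\|_X)\le e^{-R^2/2}$. Therefore, for some $c_0>0$,

$$E\exp(c_0|F_\xi|/\|\xi\|_X)\le2 .$$

So $\xi\mapsto F_\xi$ extends to a bounded linear map $X\to L^4(\mu)$, and the last bound persists by Fatou's lemma.

Given $\xi_0\in X$, choose $\zeta\in L^2(D)$ with $\|\xi_0-\zeta\|_X<c_0/8$. Since $|F_\zeta|\le C(1+\|u\|)$, all exponential moments of $F_\zeta$ are finite. By Cauchy-Schwarz, $Ee^{4|F_\xi|}$ is bounded for $\xi$ near $\xi_0$. The inequality $|e^{a/2}-e^{b/2}|\le|a-b|(e^{a/2}+e^{b/2})$ now shows that

$$\xi\mapsto\exp\big(\tfrac12F_\xi-\tfrac14\|h(u)\|_2^2\big)$$

is locally Lipschitz into $L^2(\mu)$. This map never vanishes, so it remains locally Lipschitz after normalization. For $\nu$-a.e. $\xi$ we have $F_{\Pi_n\xi}\to F_\xi$, so the extension is the posterior. This proves a).

By (3.1), $\|h(\phi)\|_{X^*}\le C(1+\|\phi\|_H^2)$. Write $\xi$ as an element of $L^2(D)$ plus an element of small $X$ norm. The first part contributes $O(1+\|\phi\|_H)$ to $(h(\phi),\xi)$, and (3.2) follows. Hence the sets $\{J_\xi\ge J_\xi(0)\}$ are bounded in $H$, locally uniformly in $\xi$.

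Suppose that $\xi_n\to\xi$ in $X$ and $\phi_n\to\phi$ weakly in $H$. Then $h(\phi_n)\to h(\phi)$ in $L^2(D)$, and $h(\phi_n)$ is bounded in $X^*$. As $L^2(D)$ is dense in $X$, we get $\ell_{\xi_n}(\phi_n)\to\ell_\xi(\phi)$. Weak compactness and lower semicontinuity of the norm now give a maximizer for every $\xi$. If the $\phi_n$ are maximizers, then for every $\psi\in H$,

$$\limsup\tfrac12\|\phi_n\|_H^2\le\ell_\xi(\phi)-J_\xi(\psi).$$

Thus $\phi$ is a maximizer. Taking $\psi=\phi$ gives convergence of the norms, and hence convergence in $H$. ∎

**Theorem 3.1.** For every $d$ and $h$, the problem is robust in some Banach data space. If $h$ is affine, it is robust in $W^{-s,2}$.

**Proof.** For affine $h$ we have $S_R(f,\xi)\le C|(f,\xi)|+CR\|\xi\|_{-s,2}$. Since $E(u,\xi)^2\le C\|\xi\|_{-s,2}^2$, (3.1) follows. In general, put

$$\|\xi\|_X=\|\xi\|_{-s,2}+\sum_{R\text{ dyadic}}R^{-2}\big(S_R(0,\xi)+ES_R(u,\xi)\big).$$

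This norm is continuous on $L^2(D)$, and satisfies (3.1) by Markov's inequality. It remains to check that it defines a data space.

Fix $f$ and $R$, and let $\mathcal K=\{0\}\cup\{\pm h(f+\phi):\|\phi\|_H\le R\}\subset L^2(D)$. This set has radius at most $C(R+\|f\|)$. Because $h$ is Lipschitz, the standard entropy bound for Sobolev balls shows that its $\varepsilon$-entropy is at most $C+C(R/\varepsilon)^{d/s}$. The sets $(\Pi_n-\Pi_m)\mathcal K$ obey the same bounds. Their radii tend to zero as $n,m\to\infty$, since $\mathcal K$ is precompact. As $d/s<2$, Dudley's bound shows that

$$\int S_R(f,\Pi_n\xi-\Pi_m\xi)\,\nu(d\xi)$$

is at most $C(R+\|f\|)$ and tends to zero. By dominated convergence, $\Pi_n\xi$ is Cauchy in $L^1(\nu;X)$. The Itô-Nisio theorem gives almost sure convergence. ∎

To obtain Hilbert norms we need to know how compositions grow. For smooth $f:\mathbf R\to\mathbf C$, let $C_f=|f(0)|+\|f'\|+\|f''\|+\|f'''\|$.

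**Lemma 3.2.** If $d\le3$, then $\|f(\phi)\|_{r,2}\le CC_f(1+\|\phi\|_{r,2})^2$. If $d=4$, then $\|f(\phi)\|_{r,2}\le CC_f(1+\|\phi\|_{4,2})^r$.

**Proof.** We may work on $\mathbf T$. Let $d\le3$, and put $\delta_a\phi=\phi(\cdot+a)-\phi$ and $\delta_a^2=\delta_a+\delta_{-a}$. Since $0<r<2$, $\|g\|_{r,2}^2$ is equivalent to $\|g\|_2^2+\int\|\delta_a^2g\|_2^2|a|^{-2r-d}da$. Taylor's formula gives

$$|\delta_a^2f(\phi)|\le C_f\big(|\delta_a^2\phi|+|\delta_a\phi|^2+|\delta_{-a}\phi|^2\big).$$

Finally $\int\|\delta_a\phi\|_4^4|a|^{-2r-d}da\le C\|\phi\|_{r,2}^4$, by the embedding $W^{r,2}\subset W^{r/2,4}$, valid for $r>d/2$.

For $d=4$ we have $\|\nabla\phi\|\le C\|\phi\|_{4,2}$. The chain rule gives the asserted bound with $r$ replaced by $2$ and by $3$. Interpolate between the two. ∎

The next lemma passes from $H$ to the samples of the field. Put $A=14+6/\gamma$ and

$$Q_N(\xi)^2=E\sum_{m\in\mathbf Z\setminus\{0\}}|m|^{-A}\,\|(e^{imv_N}-1)\xi\|_{-r,2}^2 .$$

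This is a Hilbert seminorm which does not depend on $h$. By (2.1), (2.4) and $|e^{imv}-1|\le|mv|$,

$$\sum_iQ_N(e_i)^2\le CN^{-2\gamma}. \tag{3.3}$$

Choose $N_0$ so that $\mu(\|v_N\|\le\frac12)\ge\frac89$ for all $N\ge N_0$.

**Lemma 3.3.** Let $d\le4$, $N_0\le N\le R$ and $\xi\in L^2(D)$. With probability at least $\frac12$,

$$S_R(u,\xi)\le S_{4R}(0,\xi)+CR^{\max(r,2)}Q_N(\xi).$$

**Proof.** Let $c_m(t)=\frac1{2\pi}\int\kappa(v)h(t+v)e^{-imv}dv$. For $|v|\le\frac12$,

$$h(t+v)-h(t)=\sum_{m\ne0}c_m(t)(e^{imv}-1).$$

Integration by parts in $v$ shows that $C_{c_m}$ decays faster than any power of $|m|$. Let $Z^2$ be the random sum whose expectation is $Q_N(\xi)^2$. If $\|v_N\|\le\frac12$ and $\|\psi\|_H\le4R$, then Lemma 3.2 and Cauchy-Schwarz give

$$|(h(\psi+v_N)-h(\psi),\xi)|\le\sum_{m\neq0}\|c_m(\psi)\|_{r,2}\,\|(e^{imv_N}-1)\xi\|_{-r,2}\le CR^{\max(r,2)}Z .$$

For $d=4$ we used that $s\geq4$. Each of the events $\|v_N\|\le\frac12$, $\|w_N\|_H\le3R$ and $Z\le3Q_N(\xi)$ has probability at least $\frac89$. On their intersection, take $\psi=w_N+\phi$ with $\|\phi\|_H\le R$. ∎

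The following estimate is proved in the appendix.

**Lemma 3.4.** Let $d\le3$. Assume that $(d,k)\ne(3,1)$ or that the model is (P). Then $Q_{N_0}(\xi)\le C\|\xi\|_{-r,2}$.

**Theorem 3.2.** Let $d\le3$. There is a Hilbert data space in which the problem is robust for every $h$. Under the assumption of Lemma 3.4 one may take $W^{-r,2}$, for any $r\in(d/2,2)$.

**Proof.** Put $\|\xi\|_X^2=\|\xi\|_{-r,2}^2+Q_{N_0}(\xi)^2$. The trace is finite by (2.1) and (3.3). Lemmas 3.2 and 3.3 give (3.1). Lemma 3.4 gives the last assertion. ∎

We now treat the critical dimension. Let $I_0=[-1,1]$, and $I_j=\{\lambda:2^{j-1}<|\lambda|\le2^j\}$ for $j\ge1$. A *weight* is a sequence $(\tau_j)_{j\ge0}$ with

$$\sum_j\tau_j<\infty,\qquad \tau_j\ge(j+1)^{-2},\qquad \tau_j\le2^{|j-l|}\tau_l\quad\text{for all }j,l .$$

Every summable sequence $t_j\ge0$ is dominated by a weight, namely $\tau_j=\sum_l2^{-|j-l|}(t_l+(l+1)^{-2})$. We put $\tau(\lambda)=\tau_j$ for $\lambda\in I_j$, and $\hat g(\lambda)=\int g(t)e^{-i\lambda t}dt$.

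**Definition 3.1.** Let $g_R(t)=\kappa(t)h''(Rt)$. The sensor satisfies *condition* (C) if, for some weight $\tau$,

$$\sup_{R\ge1}\int\frac{|\hat g_R(\lambda)|^2}{\tau(\lambda)}\,d\lambda<\infty. \tag{3.4}$$

Since the derivatives of $h$ are bounded, we have on the line

$$\|g_R\|_{a,2}\le CR^a,\qquad -1\le a\le3. \tag{3.5}$$

For $a=-1$ this follows from $Rg_R=(\kappa h'(R\,\cdot))'-\kappa'h'(R\,\cdot)$. The case $a=3$ is direct, and the others follow by interpolation.

**Remark.** Let $\mathcal M(R)=R^{-1}\int_{-R}^Rh''(t)^2dt$. Condition (C) holds if $\mathcal M(R)=O((\log R)^{-\beta})$ for some $\beta>1$. Indeed, take $\tau_j\ge(j+1)^{-\beta}$. For large $R$, the range $|\lambda|\le R^2$ contributes $O((\log R)^\beta\mathcal M(R))$ to (3.4), and the rest contributes $O(R^{-2}\|g_R\|_{1,2}^2)$. This covers every $h$ with $h''\in L^2(\mathbf R)$, such as $\tanh$.

Condition (C) fails if $\limsup_{R\to\infty}\mathcal M(R)>0$, as for $2t+\sin t$. In that case $\|g_R\|_2$ stays away from zero along a sequence. By (3.5) with $a=-1$, the mass of $|\hat g_R|^2$ escapes to infinity, where $\tau\to0$.

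**Theorem 3.3.** If $d=4$ and (C) holds, the problem is robust in some Hilbert data space.

**Proof.** On $\mathbf R$ and on $\mathbf T$, let $\pi_j$ be the Fourier projection onto the frequencies whose modulus lies in $I_j$. Take $\tau$ from (3.4). Extending $\xi$ by zero to $\mathbf T$, put

$$\|\xi\|_\tau^2=\sum_l\tau_l2^{-4l}\|\pi_l\xi\|_2^2,\qquad
\|\xi\|_X^2=\|\xi\|_\tau^2+\sum_{N\text{ dyadic}}N^{1/4}Q_N(\xi)^2 .$$

On $\mathbf T$ the rank of $\pi_l$ is $O(2^{4l})$. Also $2\gamma\ge15/16$, because $s\ge4$. Hence the trace is finite, by (3.3). Since $R^{17/8}Q_R(\xi)\le R^2\|\xi\|_X$, Lemma 3.3 with $N=R$ reduces (3.1) to the bound

$$|(h(\phi),\xi)|\le C(1+\|\phi\|_H)^2\|\xi\|_\tau .$$

Extend $\phi$ to $\mathbf T$. Put $R=C_0(1+\|\phi\|_H)$ and $\psi=\phi/R$, with $C_0\geq1$ so large that $\|\psi\|_{4,2}\le1$ and $\|\psi\|\le\frac12$. Then $h(\phi)=R^2f(\psi)$, where $f(t)=R^{-2}\kappa(t)h(Rt)$. Both $f$ and $f''-g_R$ are bounded in $W^{1,2}(\mathbf R)$, uniformly in $R$. By (3.4), the sequence $b_j=\tau_j^{-1/2}2^{2j}\|\pi_jf\|_2$ therefore has uniformly bounded $\ell^2$ norm.

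We claim that for real smooth $g$ on the line,

$$\|g(\psi)\|_{W^{n,2}(\mathbf T)}\le C\|g\|_{W^{n,2}(\mathbf R)},\qquad n=1,3. \tag{3.6}$$

The derivatives of $g$ of order less than $n$ are bounded by the right side, and $\nabla\psi$ is bounded. So only the term of the chain rule containing $g^{(n)}$ needs an argument. With $\Psi(t)=\int_{-\infty}^t(g^{(n)})^2$,

$$\int_{\mathbf T}g^{(n)}(\psi)^2|\nabla\psi|^{2n}=-\int_{\mathbf T}\Psi(\psi)\operatorname{div}\big(|\nabla\psi|^{2n-2}\nabla\psi\big)\le C\|g^{(n)}\|_2^2 .$$

This proves (3.6).

By (3.6), $\|\pi_l[(\pi_jf)(\psi)]\|_2\le C2^{n(j-l)}\|\pi_jf\|_2$. Use $n=3$ for $j\le l$ and $n=1$ for $j>l$, and sum over $j$. This gives

$$\tau_l^{-1/2}2^{2l}\|\pi_l[f(\psi)]\|_2\le C\sum_j(\tau_j/\tau_l)^{1/2}2^{-|j-l|}b_j\le C\sum_j2^{-|j-l|/2}b_j .$$

The right side is bounded in $\ell^2$. By Cauchy-Schwarz, $|(f(\psi),\xi)|\le C\|\xi\|_\tau$, as required. ∎

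## 4. Instability

In this section $d\ge4$, so that $s\ge4$. We may assume that $D$ contains the closure of the ball $B_\rho$ of radius $\rho$ about the origin.

Choose an even function $\beta\in C_0^\infty(-\rho,\rho)$ equal to $1$ on $[-\rho/2,\rho/2]$. Since $\hat\beta$ is even, $\hat\beta(\sqrt{z\cdot z})$ is entire on $\mathbf C^d$. By the Paley-Wiener theorem it is the Fourier transform of a real radial function $\chi\in C_0^\infty(B_\rho)$. For every unit vector $e$, the integral of $\chi$ over the hyperplane $\{e\cdot x=t\}$ equals $\beta(t)$.

Let $\Theta=\{\theta\in\mathbf R^d:4/\rho\le|\theta|\le8/\rho\}$. Our perturbations are the ridge functions

$$\eta(x)=\chi(x)\,p''(\theta\cdot x-b),\qquad p\in C_0^\infty(-1,1),\quad\theta\in\Theta,\quad|b|\le1. \tag{4.1}$$

Below, $R^{a+o(1)}$ denotes a quantity which is $O(R^{a+\varepsilon})$ for every $\varepsilon>0$.

**Lemma 4.1.** Let $R_n\to\infty$, and let $p_n\in C_0^\infty(-1,1)$ satisfy

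$$L_n:=\int p_n(t)h''(R_nt)\,dt\to\infty,\qquad \|p_n'\|_1\le R_n^{1+o(1)},\qquad\|p_n''\|_1\le R_n^{2+o(1)}. \tag{4.2}$$

Define $\eta_n$ by (4.1), with any admissible $\theta_n,b_n$. Then (2.5) holds for $\nu$-a.e. $\xi$. Moreover, there are $\phi_n\in C_0^\infty(D)$ such that $J_{\xi+\eta_n}(\phi_n)\to\infty$ for every $\xi\in L^2(D)$.

**Proof.** We drop the index from $R,L,p,\theta,b,\eta$, and put $F(f)=(h(f),\eta)$. Then $J_{\xi+\eta}=J_\xi+F$, and $\mu^{\xi+\eta}$ is proportional to $e^F\mu^\xi$. There are three steps.

a) *Bounds on $F$.* Fix $\chi_1\in C_0^\infty(D)$ equal to $1$ on $B_\rho$, and let $\phi_n(x)=R\chi_1(x)(\theta\cdot x-b)$. Then $\|\phi_n\|_H\le CR$. Since $\beta(t)=1$ wherever $p''(|\theta|t-b)\ne0$,

$$F(\phi_n)=|\theta|^{-1}\int h(Rt)p''(t)\,dt=|\theta|^{-1}LR^2. \tag{4.3}$$

Since $\|\eta\|_1\le C\|p''\|_1$,

$$|F(f)-F(\tilde f)|\le R^{2+o(1)}\|f-\tilde f\|. \tag{4.4}$$

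For smooth $\phi$, let $m(t)$ be the integral of $\chi h(\phi)$ over the hyperplane $\{\theta\cdot x=|\theta|t\}$. The trace theorem, applied to $\chi_1\phi$ and its gradient, gives $\|m'\|\le C(1+\|\phi\|_{2,2})$. Integrate by parts once in $F(\phi)=\int m(t)p''(|\theta|t-b)\,dt$, and use $\|\phi\|_{2,2}^2\le C\|\phi\|_2\|\phi\|_{4,2}$. By density, for all $\phi\in H$,

$$|F(\phi)|\le R^{1+o(1)}\big(1+\|\phi\|_2^{1/2}\|\phi\|_H^{1/2}\big). \tag{4.5}$$

b) *The estimator.* The space constructed in Theorem 3.1 satisfies (3.1). Hence (3.2) holds for $\nu$-a.e. $\xi$ and for all $\xi\in L^2(D)$. For such $\xi$, (4.3) gives

$$J_{\xi+\eta}(\phi_n)\ge(cL-C)R^2\ge R^2$$

for large $n$. On the other hand, if $\|\phi\|_2\le M$, then (4.5) gives

$$J_{\xi+\eta}(\phi)\le C(\xi)+R^{1+o(1)}\big(1+\|\phi\|_H^{1/2}\big)-\tfrac14\|\phi\|_H^2\le R^{4/3+o(1)}.$$

So for large $n$ no maximizer has $\|\phi\|_2\le M$.

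c) *The posterior.* For $q=1+\varepsilon$ and for $q=-\varepsilon$,

$$\int Ee^{q\ell_\xi}\,\nu(d\xi)=E\exp\big(\tfrac12\varepsilon(1+\varepsilon)\|h(u)\|_2^2\big).$$

By Fernique's theorem this is finite for some $\varepsilon>0$. Thus, for a.e. $\xi$, the powers $1+\varepsilon$ and $-\varepsilon$ of $d\mu^\xi/d\mu$ are $\mu$-integrable. Fix such a $\xi$ and put $q'=1+1/\varepsilon$. Hölder's inequality gives, for all events $B$ and all $g\ge0$,

$$\mu^\xi(B)\ge c\,\mu(B)^{q'},\qquad \int g\,d\mu^\xi\le C(Eg^{q'})^{1/q'}. \tag{4.6}$$

Let $N=\lceil R\rceil$ and $\delta=C_1N^{-\gamma}$, where $C_1$ is chosen by (2.4) so that $\mu(\|v_N\|\le\delta)\ge\frac34$. By (4.4), $F$ changes by $o(R^2)$ over uniform distances of at most $2\delta$.

We have $\|w_N\|\le C\sqrt N\max_{i\le N}|a_i|$, and $w_N$ is independent of $v_N$. Hence $\mu(\|u\|\le2\delta)\ge e^{-CN\log N}$. By (2.3) and (4.6), $\mu^\xi(\|u-\phi_n\|\le2\delta)\ge e^{-CR^2}$. With (4.3), this yields for large $n$

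$$\int e^F\,d\mu^\xi\ge e^{(cL-C)R^2}\ge e^{R^2}. \tag{4.7}$$

Next let $\Lambda(u)=\inf\{\|\phi\|_H:\|u-\phi\|\le\delta\}$. Taking $\phi=w_N$ shows that $\mu(\Lambda\le2\sqrt N)\ge\frac12$. By (2.2), $\mu(\Lambda>2\sqrt N+t)\le e^{-t^2/2}$, and so $Ee^{\Lambda^2/8}\le2e^N$.

If $\|u\|_2\le M$ and $n$ is large, every $\phi$ in the definition of $\Lambda(u)$ has $\|\phi\|_2\le M+1$. By (4.4), (4.5) and Young's inequality, uniformly over such $u$,

$$q'F(u)\le o(R^2)+R^{1+o(1)}\big(1+\Lambda(u)^{1/2}\big)\le o(R^2)+\Lambda(u)^2/8 .$$

By (4.6), $\int_{\{\|u\|_2\le M\}}e^F\,d\mu^\xi\le e^{o(R^2)}$. Dividing by (4.7) completes the proof. ∎

It remains to make the perturbations small. An arbitrary Hilbert norm is handled by averaging over the direction, scale and position of the ridge.

**Lemma 4.2.** Let $X$ be a Hilbert data space. There are a weight $\tau$ and a constant $C$ such that, for every $p\in C_0^\infty(-1,1)$, some choice of $\theta,b$ in (4.1) gives

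$$\|\eta\|_X^2\le C\int|\lambda|^{4-d}\,\tau(\lambda)\,|\hat p(\lambda)|^2\,d\lambda. \tag{4.8}$$

**Proof.** Since the trace is finite, $\|\eta\|_X^2=\sum_it_i(\eta,f_i)^2$, where $(f_i)$ is orthonormal in $L^2(D)$, $t_i\geq0$ and $\sum t_i<\infty$. By Plancherel's theorem, $\omega(z)=\sum_it_i|\widehat{\chi f_i}(z)|^2$ is integrable on $\mathbf R^d$.

As a function of $b\in\mathbf R$, $(\eta,f_i)$ has a Fourier transform of modulus $\lambda^2|\hat p(\lambda)|\,|\widehat{\chi f_i}(\lambda\theta)|$. Therefore

$$\int_\Theta\int_{\mathbf R}\|\eta\|_X^2\,db\,d\theta=\frac1{2\pi}\int|\lambda|^{4-d}\,T(\lambda)\,|\hat p(\lambda)|^2d\lambda,\qquad T(\lambda)=\int_{\lambda\Theta}\omega(z)\,dz .$$

The sets $\bigcup_{\lambda\in I_j}\lambda\Theta$ have bounded overlap. So the sequence $\sup_{I_j}T$ is summable, and is dominated by a weight. Choose a point of $\Theta\times[-1,1]$ at which $\|\eta\|_X^2$ does not exceed its average. ∎

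**Theorem 4.1.** Assume that $d\ge5$ and $h$ is not affine, or that $d=4$ and (C) fails. Then the problem is unstable in every Hilbert data space.

**Proof.** Fix $X$, and take $\tau$ from Lemma 4.2. It suffices to find $R_n\to\infty$ and $p_n$ such that $L_n=1$, the two norm bounds in (4.2) hold, and the right side of (4.8) tends to zero. Indeed, multiplying $p_n$ by constants which tend to infinity slowly enough then gives both (4.2) and $\|\eta_n\|_X\to0$.

Let $d\ge5$. As $h'$ is bounded and $h$ is not affine, $h$ is not a polynomial. Hence there is $g\in C_0^\infty(\mathbf R)$ with $\int g^{(d)}h''=1$. For large $R$, put

$$p(t)=R\,g^{(d)}(Rt). \tag{4.9}$$

Then $\int p(t)h''(Rt)\,dt=1$, $\|p'\|_1\le CR$ and $\|p''\|_1\le CR^2$. The integral in (4.8) equals

$$R^{5-d}\int|\lambda|^{4+d}\,\tau(R\lambda)\,|\hat g(\lambda)|^2\,d\lambda .$$

Since $\tau$ is bounded and vanishes at infinity, this tends to zero by dominated convergence, also for $d=5$.

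Let $d=4$. Since (C) fails, there are $R_n\ge1$ with

$$B_n:=\int|\hat g_{R_n}(\lambda)|^2\,\tau(\lambda)^{-1}d\lambda\to\infty .$$

For every $\varepsilon>0$ we have $\tau(\lambda)^{-1}\le C_\varepsilon(1+|\lambda|)^\varepsilon$. By (3.5), this forces $R_n\to\infty$. Define real smooth functions by

$$\hat f_n=\hat g_{R_n}/\tau,\qquad p_n=2\pi B_n^{-1}\kappa f_n .$$

Plancherel's theorem gives $L_n=2\pi B_n^{-1}\int f_ng_{R_n}=1$. By (3.5), $\|p_n\|_{a,2}\le R_n^{a+o(1)}$ for $a=1,2$, which implies the norm bounds in (4.2).

The definition of a weight implies $\tau(\lambda)\le C(1+|\lambda-\lambda'|)\tau(\lambda')$. Since $\hat\kappa$ decays rapidly, Young's convolution inequality gives

$$\int\tau|\hat p_n|^2\le CB_n^{-2}\int\tau|\hat f_n|^2=C/B_n\to0 .$$

This is the integral in (4.8) for $d=4$. ∎

Theorems 3.1-3.3 and 4.1 give the classification announced in the introduction.

We finish with the space of continuous observations used in [8]. For $\xi\in L^2(D)$, let $y(x)$ be the integral of $\xi$ over $D\cap\{z:z_i\le x_i\text{ for all }i\}$. Put $\|\xi\|_Y=\sup_{x\in\mathbf R^d}|y(x)|$. For white noise, $y$ is a continuous Gaussian field, so the completion $Y$ is a data space by the Itô-Nisio theorem.

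**Theorem 4.2.** Let $d\ge4$ and let $h$ be non-affine. Then the problem is unstable in $Y$. Moreover, $\sup_{\phi\in C_0^\infty(D)}J_\xi(\phi)=\infty$ for all $\xi$ in a dense $G_\delta$ subset of $Y$.

**Proof.** Use (4.9), with $b=0$ and $\theta=(a,\dots,a)\in\Theta$. Then

$$\eta(x)=a^{-d}R^{3-d}\,\chi(x)\,\partial_1\cdots\partial_d\big[g''(R\,\theta\cdot x)\big].$$

Integrate over an orthant, by parts once in each variable. This gives $\|\eta\|_Y\le CR^{3-d}$. Now multiply $p$ by $\log R$, let $R=R_n\to\infty$, and apply Lemma 4.1. Instability follows.

For $\phi\in C_0^\infty(D)$ we have $h(\phi)-h(0)\in C_0^\infty(D)$. Integration by parts therefore shows that $\xi\mapsto J_\xi(\phi)$ extends continuously to $Y$. So the sets $\{\xi:\sup_{\phi\in C_0^\infty(D)}J_\xi(\phi)>M\}$ are open. By Lemma 4.1, for every $\xi\in L^2(D)$ they contain $\xi+\eta_n$ for all large $n$. Hence they are dense, and Baire's theorem applies. ∎

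## Appendix

**Proof of Lemma 3.4.** Let $\sigma(x)=Eu(x)^2$. We first show that $\sigma\in W^{r,2}(D)$, and then deduce the lemma.

a) *The case $(d,k)\ne(3,1)$.* Here $r<2\le2s-d$. Extend the $\psi_i$ to $\mathbf T$ by the linear extension from $W^{s,2}(D)$, and let $w$ be the resulting extension of $w_N$. Its Fourier coefficients satisfy $E|\hat w(z)|^2\le C\langle z\rangle^{-2s}$. By Bessel's inequality in $L^2(\mu)$, the function $f_z=E[\hat w(z)w]$ has $\|f_z\|_{s,2}\le C\langle z\rangle^{-s}$.

By the symmetry $z\leftrightarrow n-z$, the Fourier coefficient of $Ew^2$ at $n$ is bounded in modulus by

$$2\sum_{z:\,|z|\le|n-z|}|\hat f_z(n-z)| .$$

In this range $\langle n\rangle^r\le C\langle z\rangle^{r-s}\langle n-z\rangle^s$. Minkowski's inequality gives

$$\|Ew^2\|_{r,2}\le C\sum_z\langle z\rangle^{r-2s}<\infty,$$

uniformly in $N$. Letting $N\to\infty$, we get $\sigma\in W^{r,2}(D)$.

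b) *The model* (P) *with $d=3$.* The kernel of $(\alpha^2-\Delta)^{-2}$ on $\mathbf R^3$ is $e^{-\alpha|x|}/(8\pi\alpha)$. By the method of images,

$$\sigma(x)=\frac1{8\pi\alpha}\sum_{\epsilon\in\{\pm1\}^3}\ \sum_{n\in\mathbf Z^3}\epsilon_1\epsilon_2\epsilon_3\,e^{-\alpha|x-\epsilon x-2n|},$$

where $\epsilon x$ is the coordinatewise product. The terms in which the distance stays at least $2$ on the cube form a series convergent in $C^2$. In each of the finitely many other terms, the distance is zero, or twice the distance from $x$ to a face, a vertex or an edge.

A face term is smooth on the cube. A vertex term has second derivatives of order $1/\text{distance}$, so it lies in $W^{2,2}$. An edge term is a function of two variables which lies in $W^{2,q}$ for every $q<2$, and hence in $W^{r,2}$ by the planar Sobolev embedding. So again $\sigma\in W^{r,2}(D)$.

c) *The estimate.* For positive semidefinite kernels, write $K\preceq K'$ if $K'-K$ is positive semidefinite. By Schur's theorem, pointwise products preserve this order. Since $2r>d$, the convolution of $\langle z\rangle^{-2r}$ with itself is $O(\langle z\rangle^{-2r})$. Thus $G^2\preceq CG$, and $G^{j+1}\preceq C^jG$ for all $j$.

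Fix $m\ne0$ and put $N=N_0+\lceil|m|^{1/\gamma}\rceil$. Let $K_N$ be the covariance of $v_N$, and $\sigma_N(x)=K_N(x,x)$. By (2.4), $m^2K_N\preceq CG$. Expanding the exponential, we get $Ge^{m^2K_N}\preceq CG$, uniformly in $m$.

The Wick exponential $V=\exp(imv_N+m^2\sigma_N/2)$ satisfies $EV(x)\overline{V(x')}=e^{m^2K_N(x,x')}$. Hence, for complex $\zeta\in L^2(D)$,

$$E\|V\zeta\|_{-r,2}^2\le C\|\zeta\|_{-r,2}^2. \tag{A.1}$$

Now $e^{imv_{N_0}}=V\Phi$, where

$$\Phi=e^{im(w_N-w_{N_0})}\,e^{-m^2\sigma_N/2}$$

is independent of $V$. The function $\sigma_N=\sigma-\sum_{i\le N}\psi_i^2$ is nonnegative, and $\|\sigma_N\|_{r,2}\le CN$ by a) and b). Apply Lemma 3.2 to $e^{it}$, and to a smooth function with bounded derivatives which equals $e^{-t/2}$ for $t\ge0$. Since $W^{r,2}$ is an algebra, this gives $E\|\Phi\|_{r,2}^2\le C(m^2N)^6$.

Conditioning on $\Phi$, and using (A.1) and (2.1), we obtain

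$$E\|e^{imv_{N_0}}\xi\|_{-r,2}^2\le C|m|^{12+6/\gamma}\|\xi\|_{-r,2}^2 .$$

As $A=14+6/\gamma$, summation over $m$ proves the lemma. ∎
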